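# A Short Soundness Proof for the Formal Model of Java Ranger's Path Merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path merging lets a symbolic executor replace a branching region of code by one summary. Hussein et al. formalized eight transformations with which Java Ranger builds such summaries, over a simplified loop-free Java intermediate language. Their soundness theorem concerns code in static single assignment (SSA) form and a symbolic state consistent with the concrete one. It says that if a region and its summary both execute to completion, they agree on the heap, the outputs and the returned value.

We give a shorter, self-contained proof. We fix the last store of the summary's execution and read every assignment, in every intermediate program, as a test on that one store. The transformations then obey simple laws whose proofs need neither SSA form nor fresh variables. The argument also determines when the summary completes, provided that the region completes and every symbolic heap location exists concretely.

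## 1 Introduction

Symbolic execution analyzes a program by following its paths with unknown inputs, and the number of paths can be exponential. Java Ranger (JR) [2] reduces that number by rewriting a branching region into a single summary. Every later verdict relies on the summary having the same meaning as the region.

Hussein et al. [1] prove this for a formal model of JR. Their main result is an invariant of the summarization loop [1, Section 15.2]. For SSA code and a consistent symbolic state, a completed execution of the summary, after any number of rounds, agrees with a completed execution of the region. Their development has about thirty lemmas, corollaries and theorems. For each transformation, it relates the changing stores of two executions and re-establishes SSA form for the next transformation.

This paper avoids those relations. An SSA execution never overwrites a variable, so its last store $\rho$ records every value it assigned. We take $\rho$ from the final summary and *check* all the earlier programs against it, treating $x:=e$ as the test $\rho(x)=\rho(e)$. An expression now has the same value wherever it occurs, and no intermediate program has to be executed. One lemma connects executions with checks, six short lemmas cover the transformations, and one syntactic lemma shows that the summary is in SSA form.

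Theorem 9(I) is the full invariant of [1], and its proof uses no result of that paper. Theorem 9(II) is an addition. If the region completes and every symbolic heap location exists concretely, then the summary completes exactly when the region's execution assigns all declared outputs. As in [1], we do not claim that the summarization loop terminates.

Section 2 illustrates the idea, and Section 3 discusses earlier work. Sections 4 and 5 give the semantics and assumptions. Sections 6–11 define the transformations and prove their laws. Section 12 proves the theorem, and Section 13 revisits a bug reported in [1]. The appendix records how we read the printed rules.

## 2 Overview

JR first replaces $\phi$-statements by conditional $\gamma$-expressions, removes returns, renames variables and substitutes symbolic inputs ($TR_1$–$TR_5$). It then repeatedly inlines calls, replaces fields by variables and propagates constant references ($TR_6$–$TR_8$).

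For example, the field transformation turns

```
if b then put(r,f,1) else skip;  get(y,r,f)
```

into

```
get(t0,r,f);  if b then t1 := 1 else skip;
t2 := γ(b,t1,t0);  y := t2;  put(r,f,t2)
```

Suppose that $b$ is false and the field holds 7. The second program ends with a store in which $t_0=t_2=y=7$. Replay the *first* program with that store held fixed. It takes the same branch, reads 7, and finds that $y$ already has this value. The proof shows that every transformation allows such a replay, all the way back to the original region.

## 3 Related Work

JR builds on the veritesting approach of Avgerinos et al. [3]. The language, the transformations and the soundness statement are due to Hussein et al. [1], whose proof is the only earlier one we know. Our Lemma 3 adapts their induction hypothesis for early returns, and Lemma 6 recasts their P-heap consistency relation as a commutation law. Porncharoenwase et al. [4] give a mechanized treatment of state merging for a different language and evaluator.

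Replacing assignments by assumptions is the passive form of Flanagan and Saxe [5]. Parthasarathy, Müller and Summers [6] validate that translation for Boogie. Their magic and failure outcomes correspond to our *reject* and *fail*. They track sets of states, because future assignments are unknown in their nondeterministic setting, whereas one store suffices here. Lemma 1(a) is a loop-free form of the SSA equation lemma of Barthe, Demange and Pichardie [7]. Herklotz, Demange and Blazy [8] verify a translation from SSA to gated SSA, of which $TR_1$ is a structured analogue.

Our order on outcomes comes from the refinement calculus [9], and Lemma 6 has the usual shape of a data refinement condition [10]. Algebraic proofs of compiler transformations appear in Hoare, He and Sampaio [11] and in Kozen and Patron [12]. Siek et al. [13] recently obtained short equational proofs of passes from a denotational semantics. Our contribution is to combine the known ideas so that a single store serves for JR's entire pipeline.

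## 4 Semantics of Concrete Execution

### 4.1 Concrete Grammar

Values $v$ are integers, Booleans, $\mathit{null}$ and references $r$. A variable consists of a name and an optional index. The symbol $z$ stands for a variable or a reference.

$$
\begin{aligned}
e ::={}& v \mid \bot \mid x \mid \mathit{op}\ e \mid e\ \mathit{op}\ e \mid \gamma(e,e,e)\\
a ::={}& \mathsf{skip} \mid x:=e \mid \mathsf{get}(x,z,f) \mid \mathsf{put}(z,f,e) \mid \mathsf{new}(x,c) \mid \mathsf{invoke}(x,z,g,\vec e)\\
s ::={}& a \mid \mathsf{return}\ e \mid s;s \mid \mathsf{if}\ e\ \mathsf{then}\ s\ \mathsf{else}\ s;\Phi
\end{aligned}
$$

Here $\Phi$ is a possibly empty list of statements $\phi(x_i,e_i,e_i')$. The variable $x$ of an atomic statement $a$, or $x_i$ of a $\phi$-statement, is its *target*. A statement is *top-level* if it lies in no branch.

A statement is *SSA over* a set $D$ of variables if no target lies in $D$, and any two occurrences of the same target lie in opposite branches of a conditional.

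### 4.2 Concrete Environment

A *store* $\Delta$ is a partial map from variables to values. A *world* $w=(\eta,H,\nu)$ consists of a partial map $\eta$ from references to classes, a partial heap $H$ on locations $(r,f)$, and an allocation counter $\nu$. A fixed table $\Theta$ maps a class and a signature to a method $\vec y.b$, with formals $\vec y$ and body $b$.

Write $\Delta(e)$ for the value of $e$, when it has one. Operators are fixed partial functions, with $\neg$ and $\wedge$ as usual on Booleans. The placeholder $\bot$ has no value. A $\gamma$-expression evaluates its Boolean guard and then only the selected arm. Evaluation is monotone:

$$
\text{if } \Delta\subseteq\rho \text{ and } \Delta(e) \text{ is defined, then } \rho(e)=\Delta(e). \tag{M}
$$

### 4.3 Concrete Semantic Rules

An atomic statement evaluates its operands, applies the effect below, and binds its target if it has one. In the table, $r$, $v$ and $\vec v$ are the values of $z$, $e$ and $\vec e$.

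| Statement | Effect on the world | Value bound |
|---|---|---|
| $\mathsf{skip}$ | none | none |
| $x:=e$ | none | $v$ |
| $\mathsf{get}(x,z,f)$ | none | $H(r,f)$ |
| $\mathsf{put}(z,f,e)$ | set $H(r,f)$ to $v$ | none |
| $\mathsf{new}(x,c)$ | increment $\nu$, then give $r'=\mathit{freshRef}(\nu)$ the class $c$ | $r'$ |
| $\mathsf{invoke}(x,z,g,\vec e)$ | that of running $b$ from the store $\{\vec y\mapsto\vec v\}$, where $\Theta(\eta(r),g)=\vec y.b$ | the value $b$ returns |

A call's effect is defined only when the body returns a value by a finite execution. Composition runs from left to right, and $\mathsf{return}\ e$ ends the run with the value of $e$. A conditional runs the branch selected by its Boolean guard. Unless that branch returns, it then performs its *$\phi$-assignments*: $x_i:=e_i$ if the guard was true, and $x_i:=e_i'$ otherwise.

The *run* of $s$ from $(\Delta,w)$ has one of two kinds of *result*:

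- It *completes* with $(w',\mu)$, where $\mu$ is the returned value, or $\bot$ if there is none.
- It gives $\mathit{fail}$ at the first step that is undefined.

In either case the run has a *last store*. A call counts as one step, so this is always a store of the caller.

### 4.4 Concrete Evaluation Properties

Fix a store $\rho$. The *check* $[\![s]\!]_\rho(w)$ follows the rules of a run with two changes. All expressions of $s$ are evaluated in $\rho$, and binding $x$ to $v$ is replaced by the test $\rho(x)=v$. If $\rho(x)$ is different or undefined, the check stops with the new outcome $\mathit{reject}$. Effects, including those of calls, are unchanged.

**Lemma 1 (Runs and checks).** *Let the run of $s$ from $(\Delta,w)$ have result $X$ and last store $\Delta'$.*

*(a) If $s$ is SSA over $\operatorname{dom}\Delta$, then every store of the run is contained in $\Delta'$, and $[\![s]\!]_{\Delta'}(w)=X$.*

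*(b) If the run completes and $\Delta\subseteq\rho$, then either $[\![s]\!]_\rho(w)=\mathit{reject}$, or $[\![s]\!]_\rho(w)=X$ and $\Delta'\subseteq\rho$.*

*Proof.* Follow the run and the check together. While the run's store is contained in $\rho$, property (M) gives each successful step of the run the same operand values in the check. The branch taken, the effect and the value produced are therefore the same. At a binding, either the check rejects or the updated store is again contained in $\rho$. This proves (b).

For (a), take $\rho=\Delta'$. No variable is overwritten, so every store of the run is contained in $\rho$ and every test passes. If the run fails, it does so in the store $\rho$ itself, so the check fails at the same step. ∎

## 5 Java Ranger's Environment

### 5.1 Initial State

Fix a region $s$ and an initial state $(\Delta,w)$, with $w=(\eta,H,\nu)$. JR also receives a class map $\eta_s$, a path condition $\pi$, and finite maps $\Delta_s$ and $H_s$ from variables and locations to expressions. No transformation changes these four components. We assume the following.

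- **(A1) SSA form.** The region is SSA over $\operatorname{dom}\Delta$, and each method body is SSA over its formals. The variables of the region and of the methods are unindexed.
- **(A2) Freshness.** Variables generated by different renamings or as field temporaries are distinct. They lie outside $\operatorname{dom}\Delta$ and the original code. Also $\mathit{freshRef}(k)\notin\operatorname{dom}\eta$ for $k>\nu$.
- **(A3) Consistency.** Three relations hold:
  - $\eta_s\subseteq\eta$.
  - $\Delta\models(\Delta_s,\pi)$: we have $\Delta(\pi)=\mathit{true}$, and $\Delta(\Delta_s(x))$ and $\Delta(x)$ are defined and equal for $x\in\operatorname{dom}\Delta_s$.
  - $(\Delta,H)\models_H(\Delta_s,H_s,\pi)$: we have $\Delta(H_s(\ell))=H(\ell)$ for $\ell\in\operatorname{dom}H$.

These are assumptions of [1]. The conditions involving $\operatorname{dom}\Delta$ and the formals spell out its conventions that bound variables are never updated and that generated names are fresh.

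The *inputs* $I$ are the variables of $s$ that are not targets. The *outputs* $O$ may be any set of targets of $s$. In [1], $O$ contains all of them.

### 5.2 Details Common to the Transformations

A world $(\eta_1,H_1,\nu_1)$ is *admissible* if $\eta\subseteq\eta_1$, $\operatorname{dom}H\subseteq\operatorname{dom}H_1$ and $\nu\le\nu_1$. Every effect preserves admissibility. For $\mathsf{new}$ this is (A2), and for calls it follows by induction on the execution.

Order outcomes by $\mathit{reject}\le X\le\mathit{fail}$, with distinct completed results incomparable. Define

$$
s_1\sqsubseteq_\rho s_2 \quad\text{iff}\quad [\![s_1]\!]_\rho(w_1)\le[\![s_2]\!]_\rho(w_1)\ \text{ for every admissible } w_1 .
$$

Thus, wherever the right side does not fail, the left side rejects or has the same outcome.

This relation is reflexive and transitive. It is also *compatible*: it is preserved by composition and conditionals. To see this, compare $s_1;s_2$ with $s_1';s_2'$, where $s_j\sqsubseteq_\rho s_j'$. If $s_1$ rejects or $s_1'$ fails, the inequality is immediate. Otherwise they have the same outcome, and the two compositions either both stop or continue from the same world. A conditional fails if its guard is not Boolean in $\rho$. Otherwise it checks as the selected branch followed by its $\phi$-assignments, which reduces to the case of composition.

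In Sections 6–11, the store $\rho$ is arbitrary unless a hypothesis restricts it.

## 6 $TR_1$: $\gamma$-Creation

For a path condition $\kappa$, the transformation $G_\kappa$ distributes over composition and leaves atomic statements and returns unchanged. It maps $\mathsf{if}\ e\ \mathsf{then}\ s_1\ \mathsf{else}\ s_2;\Phi$ to

$$
\mathsf{if}\ e\ \mathsf{then}\ G_{\kappa\wedge e}(s_1)\ \mathsf{else}\ G_{\kappa\wedge\neg e}(s_2);\quad \bigl(x_i:=\gamma(\kappa\wedge e,e_i,e_i')\bigr)_i .
$$

$TR_1$ is $G_{\mathit{true}}$.

**Lemma 2 ($\gamma$-creation is sound).** *If $\rho(\kappa)=\mathit{true}$, then $[\![G_\kappa(b)]\!]_\rho=[\![b]\!]_\rho$ for every statement $b$.*

*Proof.* Use induction on $b$. Only conditionals need an argument. If $\rho(e)$ is not Boolean, both sides fail. Otherwise the path condition passed to the selected branch is true, so the induction hypothesis applies to that branch. Since $\rho(\kappa\wedge e)=\rho(e)$, each new assignment checks exactly as the corresponding $\phi$-assignment. ∎

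## 7 $TR_2$ and $TR_3$: Return Elimination

$TR_2$ computes a return-free statement $b^\circ$, a return condition $p$ and a return expression $q$. The last two are called $\pi_r$ and $\mu_s$ in [1]. Subscripts below refer to the results for substatements.

| $b$ | $b^\circ$ | $p$ | $q$ |
|---|---|---|---|
| atomic $a$ | $a$ | $\mathit{false}$ | $\bot$ |
| $\mathsf{return}\ e$ | $\mathsf{skip}$ | $\mathit{true}$ | $e$ |
| $\mathsf{if}\ e\ \mathsf{then}\ s_1\ \mathsf{else}\ s_2$ | $\mathsf{if}\ e\ \mathsf{then}\ s_1^\circ\ \mathsf{else}\ s_2^\circ$ | $\gamma(e,p_1,p_2)$ | $\gamma(e,q_1,q_2)$ |
| $s_1;s_2$ | $s_1^\circ;\ \mathsf{if}\ \neg p_1\ \mathsf{then}\ s_2^\circ\ \mathsf{else}\ \mathsf{skip}$ | $\gamma(p_1,\mathit{true},p_2)$ | $\gamma(p_1,q_1,\gamma(p_2,q_2,\mathit{false}))$ |

It simplifies $\gamma(e,\bot,\bot)$ to $\bot$ and $\gamma(e,\mathit{false},\mathit{false})$ to $\mathit{false}$, which changes no defined value. When $p$ is not the literal $\mathit{false}$, $TR_2$ appends $\mathsf{if}\ p\ \mathsf{then}\ \mathsf{return}\ q\ \mathsf{else}\ \mathsf{skip}$, and $TR_3$ removes it. Their combined output is therefore $(b^\circ,p,q)$. For a statement containing $\phi$-statements, this notation refers to the output for $G_{\mathit{true}}(b)$.

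The returned value is recovered by $\mathit{evalReturn}(\rho,p,q)$. This is $\rho(q)$ if $\rho(p)=\mathit{true}$ and $\rho(q)$ is defined, and $\bot$ otherwise. Say that $(p,q)$ *encodes* $\mu$ in $\rho$ if either

- $\rho(p)=\mathit{false}$ and $\mu=\bot$, or
- $\rho(p)=\mathit{true}$ and $\mu$ is the value $\rho(q)$.

In both cases $\mathit{evalReturn}(\rho,p,q)=\mu$.

**Lemma 3 (Return elimination is sound).** *If $[\![b]\!]_\rho(w_1)=\mathit{reject}$, then $[\![b^\circ]\!]_\rho(w_1)=\mathit{reject}$. If $[\![b]\!]_\rho(w_1)=(w_2,\mu)$, then $[\![b^\circ]\!]_\rho(w_1)=(w_2,\bot)$ and $(p,q)$ encodes $\mu$ in $\rho$.*

*Proof.* By Lemma 2 we may assume that $b$ has no $\phi$-statements. Use induction on $b$. The first two rows are immediate. For a conditional, the guard is Boolean because the check does not fail. It selects the same side in $b$, $b^\circ$, $p$ and $q$, so the induction hypothesis for that side suffices.

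For $s_1;s_2$ there are three cases.

- If $s_1$ rejects, so does $s_1^\circ$.
- If $s_1$ returns, then $s_1^\circ$ reaches the same world and $\rho(p_1)=\mathit{true}$. Hence $s_2^\circ$ is skipped, $p$ is true, and $q$ has the value of $q_1$.
- Otherwise $\rho(p_1)=\mathit{false}$, and $s_2$ and $s_2^\circ$ are checked from the same world. Apply the induction hypothesis to $s_2$. If it completes, then $p$ has the value of $p_2$, and when this is true, $q$ has the value of $q_2$. ∎

## 8 $TR_4$ and $TR_5$: Renaming and Input Substitution

$TR_4$ applies a renaming $\alpha$ that gives every unindexed variable the same new index. It prepends $\alpha i:=i$ for each input and appends $o:=\alpha o$ for each output. $TR_5$ then replaces each use of an input $i$ by an expression $\sigma(i)$. After renaming, the inputs occur only in the prepended copies. Apart from the output copies, the two transformations therefore produce

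$$
\mathit{inst}(b,\sigma,\alpha)\;=\;\bigl(\alpha i:=\sigma(i)\bigr)_{i\in\operatorname{dom}\sigma};\ \alpha b^\circ ,
$$

with return condition $\alpha p$ and return expression $\alpha q$.

**Lemma 4 (Instantiation is sound).** *Let $\Gamma$ be a store with the same domain as $\sigma$, such that $\rho(\sigma(i))=\Gamma(i)$ on that domain. Suppose that the run of $b$ from $(\Gamma,w_1)$ completes with result $(w_2,\mu)$ and last store $\Gamma'$. Then either the check of $\mathit{inst}(b,\sigma,\alpha)$ from $w_1$ rejects, or*

$$
[\![\mathit{inst}(b,\sigma,\alpha)]\!]_\rho(w_1)=(w_2,\bot),\qquad \Gamma'\subseteq\rho\circ\alpha,\qquad (\alpha p,\alpha q)\text{ encodes }\mu\text{ in }\rho .
$$

*Proof.* Suppose the check does not reject. The input copies cannot fail, so their tests give $\Gamma\subseteq\rho\circ\alpha$. Checking $\alpha b^\circ$ in $\rho$ is the same as checking $b^\circ$ in $\rho\circ\alpha$, and likewise for expressions. By Lemma 3, the check of $b$ in $\rho\circ\alpha$ does not reject. By Lemma 1(b), it gives $(w_2,\mu)$, and $\Gamma'\subseteq\rho\circ\alpha$. The second part of Lemma 3 gives the rest. ∎

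## 9 $TR_6$: Method Inlining

Consider a call $\mathsf{invoke}(x,r,g,\vec e)$ whose receiver is a reference, and let $\Theta(\eta_s(r),g)=\vec y.b$. $TR_6$ replaces the call by

$$
\mathit{inst}(b,\{\vec y\mapsto\vec e\},\alpha);\ x:=\alpha q ,
$$

where $q$ is the return expression of $b$ and $\alpha$ uses a new index. Everything else is left in place.

**Lemma 5 (Inlining is sound).** *If $TR_6$ rewrites $s_1$ to $s_2$, then $s_2\sqsubseteq_\rho s_1$.*

*Proof.* By compatibility, it suffices to treat one call in an admissible world where its check does not fail. That world's class map extends $\eta_s$, so the call runs $b$ from $\{\vec y\mapsto\rho(\vec e)\}$. This run returns a value $v$ in some world $w_2$. By Lemma 4, the replacement either rejects or reaches $x:=\alpha q$ in $w_2$ with $\rho(\alpha q)=v$. In the latter case, both sides finish with the test $\rho(x)=v$. ∎

## 10 $TR_7$: Field SSA

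This transformation maintains a finite map $P$ from locations to temporaries, or the flag $P=\top$ once it has stopped eliminating fields. Let $\mathit{Get}(P)$ read each location $\ell\in\operatorname{dom}P$ into $P(\ell)$. Let $\mathit{Put}(P)$ write each $P(\ell)$ to $\ell$, and set $\mathit{Put}(\top)=\mathsf{skip}$.

Up to insertion of $\mathsf{skip}$, the rules for $(P,b)\to(P',b')$ are as follows. In rules 2–6, $P\ne\top$.

1. $(\top,b)\to(\top,b)$. Also $(P,a)\to(P,a)$ when $a$ is $\mathsf{skip}$, an assignment or an allocation.
2. $(P,\mathsf{put}(r,f,e))\to(P[(r,f)\mapsto t],\ t:=e)$, with $t$ fresh.
3. $(P,\mathsf{get}(x,r,f))\to(P,\ x:=P(r,f))$.
4. $(P,a)\to(\top,\ \mathit{Put}(P);a)$ when $a$ is a call or a field access through a variable.
5. If $(P,s_1)\to(P_1,s_1')$ and $(P_1,s_2)\to(P_2,s_2')$, then $(P,s_1;s_2)\to(P_2,s_1';s_2')$.
6. For $\mathsf{if}\ e\ \mathsf{then}\ s_1\ \mathsf{else}\ s_2$, let $(P,s_j)\to(P_j,s_j')$ for $j=1,2$.
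   - If either $P_j$ is $\top$, then $P'=\top$ and the branches become $s_j';\mathit{Put}(P_j)$.
   - Otherwise $P_1$ and $P_2$ must have the same domain. The branches become $s_j'$, and a merge block $m$ follows the conditional. At each $\ell$ where the maps differ, $m$ assigns $\gamma(e,P_1(\ell),P_2(\ell))$ to a fresh temporary $P'(\ell)$. Elsewhere $P'$ agrees with both maps.

$TR_7$ starts from a map $P$ that gives each location of $H_s$ a fresh temporary. It derives $(P,b)\to(P',b')$ and outputs $\mathit{Get}(P);b';\mathit{Put}(P')$.

**Lemma 6 (The field transformation is sound).** *If $(P,b)\to(P',b')$, then*

$$
b';\mathit{Put}(P')\ \sqsubseteq_\rho\ \mathit{Put}(P);b .
$$

*Consequently, if $\operatorname{dom}H_s\subseteq\operatorname{dom}H$, then $TR_7(b)\sqsubseteq_\rho b$.*

*Proof.* Use induction on the derivation. If $\rho$ leaves a temporary of $P$ unbound, the right side fails and there is nothing to prove. Otherwise $\mathit{Put}(P)$ just overwrites each $\ell\in\operatorname{dom}P$ with $\rho(P(\ell))$.

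1. The case $P=\top$ is trivial. The three atomic statements neither read nor write the heap, so they commute with $\mathit{Put}(P)$.
2. If $\rho(e)$ is undefined, the right side fails. Otherwise the left side rejects unless $\rho(t)=\rho(e)$, and then both sides produce the same heap.
3. Both sides perform $\mathit{Put}(P)$ and test $\rho(x)=\rho(P(r,f))$.
4. The two sides are the same.
5. The induction hypotheses give
$$s_1';s_2';\mathit{Put}(P_2)\ \sqsubseteq_\rho\ s_1';\mathit{Put}(P_1);s_2\ \sqsubseteq_\rho\ \mathit{Put}(P);s_1;s_2 .$$
6. The right side fails unless $\rho(e)$ selects a branch $j$. By the induction hypothesis, it is enough to bound the left side by $s_j';\mathit{Put}(P_j)$. In the first subcase they have the same check. In the second we need $m;\mathit{Put}(P')\sqsubseteq_\rho\mathit{Put}(P_j)$. If $\mathit{Put}(P_j)$ does not fail, every right-hand side in $m$ is defined. Then either $m$ rejects or its tests give $\rho\circ P'=\rho\circ P_j$, as required.

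For the consequence, $\mathit{Get}(P)$ cannot fail in an admissible world. Unless it rejects, a subsequent $\mathit{Put}(P)$ writes back the values already present. Hence

$$
\mathit{Get}(P);b';\mathit{Put}(P')\ \sqsubseteq_\rho\ \mathit{Get}(P);\mathit{Put}(P);b\ \sqsubseteq_\rho\ b . \qquad ∎
$$

## 11 $TR_8$: Constant Reference Propagation

$TR_8$ collects top-level assignments $x:=r$ in a map $\Delta_r$. It replaces every use of a collected variable by its reference, in the statement, the return condition and the return expression. The assignments themselves remain. The rules of [1] collect only designated temporaries, a restriction we do not need.

**Lemma 7 (Propagation is sound).** *Suppose that, for every collected $x$, the value $\rho(x)$ is either $\Delta_r(x)$ or undefined. Then the substitution preserves the value of every expression defined in $\rho$, and $TR_8(b)\sqsubseteq_\rho b$.*

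*Proof.* A successful evaluation reads only bound variables. Each of these is either kept or replaced by its own value. The two checks therefore proceed identically unless the check of $b$ fails. ∎

## 12 The Path-Merging Fix-Point Algorithm

The algorithm first applies $TR_1$–$TR_5$ to the region, with $\sigma=\Delta_s|_I$. This requires $I\subseteq\operatorname{dom}\Delta_s$. From now on $\alpha$ denotes the renaming used in this step, which yields

$$
s^0=\mathit{inst}(s,\sigma,\alpha);\ (o:=\alpha o)_{o\in O},\qquad p^0=\alpha p,\qquad q^0=\alpha q .
$$

Each round of the loop then applies $TR_6$, $TR_7$ and $TR_8$. Let $(s^n,p^n,q^n)$ be the output after $n$ rounds. The algorithm stops if a round changes nothing.

The following property can be read off the rules of $TR_6$–$TR_8$.

**(S)** Every conditional, every assignment $x:=e$ and every occurrence of a target is kept, inside the same enclosing branches. The guards and the right-hand sides of these assignments change only by the substitution of $TR_8$. All additional targets are fresh, and no return is introduced.

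### 12.1 The Algorithm is Sound

**Lemma 8.** *Each $s^n$ is SSA over $\operatorname{dom}\Delta$.*

*Proof.* $TR_1$–$TR_3$ keep the targets, and occurrences in opposite branches stay in opposite branches. For both the region and the method bodies, no input is a target. Renaming is injective on unindexed variables. So every $\mathit{inst}$ block is SSA and has only fresh targets.

The output copies add distinct unindexed targets, which lie outside $\operatorname{dom}\Delta$ by (A1). $TR_6$ replaces a call with target $x$ by an $\mathit{inst}$ block and one assignment to $x$. $TR_7$ keeps the existing targets and assigns each fresh temporary once. $TR_8$ changes no target. ∎

**Theorem 9 (Path merging is sound).** *Assume (A1)–(A3), and suppose the algorithm produces $(s^n,p^n,q^n)$ after $n\ge0$ rounds. Suppose the run of $s$ from $(\Delta,w)$ completes with result $(w',\mu)$ and last store $\Delta'$.*

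**(I)** *If the run of $s^n$ from $(\Delta,w)$ completes with result $((\eta^n,H^n,\nu^n),\mu^n)$ and last store $\rho$, then:*

1. *$(\eta^n,H^n,\nu^n)=w'$;*
2. *$\rho(o)$ and $\Delta'(o)$ are defined and equal for every $o\in O$;*
3. *$\mu^n=\bot$;*
4. *$\mathit{evalReturn}(\rho,p^n,q^n)=\mu$;*
5. *$\Delta\models(\Delta_s,\pi)$;*
6. *$(\Delta,H)\models_H(\Delta_s,H_s,\pi)$;*
7. *$\eta_s\subseteq\eta^n$.*

**(II)** *If $\operatorname{dom}H_s\subseteq\operatorname{dom}H$, then the run of $s^n$ from $(\Delta,w)$ completes if and only if $O\subseteq\operatorname{dom}\Delta'$.*

Items 1–7 are the seven invariants of [1]. In particular, they apply to the summary returned if the loop stops.

*Proof.* Items 5–7 follow from (A3), since the symbolic components never change and $\eta\subseteq\eta^n$.

For items 1–4 we may assume $\operatorname{dom}H_s\subseteq\operatorname{dom}H$. Indeed, $H_s$ plays no role when $n=0$. When $n\ge1$, the statement $s^n$ begins by reading every location of $H_s$, so its completion forces the inclusion. It now suffices to show that $s^n$ completes and satisfies items 1–4 when $O\subseteq\operatorname{dom}\Delta'$, and that it fails otherwise.

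*Step 1: choose the store.* Let $X$ be the result of the run of $s^n$, and let $\rho$ be its last store, whether or not it completes. By Lemmas 8 and 1(a), we have $\Delta\subseteq\rho$ and $X=[\![s^n]\!]_\rho(w)$.

By (S), an assignment $x:=r$ collected in any round is still top-level in $s^n$. By Lemma 8, it is the only statement with target $x$, and $x\notin\operatorname{dom}\Delta$. So $\rho(x)$ is $r$ or undefined. Lemmas 5–7 therefore apply to every round with this same $\rho$, and give

$$
X\ \le\ [\![s^0]\!]_\rho(w). \tag{1}
$$

A run never rejects, so by (1) the check of $s^0$ does not reject either.

The variables of $s$ bound by $\Delta$ are exactly those of $I$, so $s$ runs in the same way from $\Gamma=\Delta|_I$. By (A3) and (M), $\rho(\sigma(i))=\Gamma(i)$ for $i\in I$. Lemma 4 shows that the check of $s^0$ reaches the output copies in the world $w'$, and that

$$
\rho(\alpha x)=\Delta'(x)\quad\text{for every variable } x \text{ of } s \text{ in } \operatorname{dom}\Delta'. \tag{2}
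$$

It also shows that $(p^0,q^0)$ encodes $\mu$ in $\rho$. By Lemma 7, so does $(p^n,q^n)$. This gives item 4.

*Step 2: all outputs are assigned.* Suppose $O\subseteq\operatorname{dom}\Delta'$. By (2), no output copy fails in the check of $s^0$. None rejects, so $\rho(o)=\rho(\alpha o)=\Delta'(o)$ for each $o\in O$, and $[\![s^0]\!]_\rho(w)=(w',\bot)$. Now (1) forces $X=(w',\bot)$. Thus the run completes and items 1–3 hold.

*Step 3: some output is unassigned.* Suppose $o\in O\setminus\operatorname{dom}\Delta'$. By Lemmas 1(a) and 3, the check of $s^\circ$ in $\Delta'$ completes. It visits no statement with target $o$, since that statement's test could not pass. As $s^\circ$ has no returns, each such statement lies in a branch excluded by a guard $e$ that has a Boolean value in $\Delta'$.

By (S), each statement of $s^n$ with target $\alpha o$ lies in the corresponding branch. By (2) and Lemma 7, the corresponding guard has the value $\Delta'(e)$ in $\rho$. Every store of the run of $s^n$ is contained in $\rho$, so by (M) the run cannot enter that branch. Hence $\alpha o$ is never bound.

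Moreover, $\alpha o$ never has a top-level assignment, so $TR_8$ never replaces it. The return-free statement $s^n$ thus still contains $o:=\alpha o$ at top level, and it cannot complete. ∎

### 12.2 Termination and Other Limitations

The hypothesis in (I) that the summary completes is also made in [1]; see premise 7 of its Lemma 15.1 and premise 5 of its Lemma 15.2. It does not follow from the other hypotheses. Take $\mathsf{if}\ y\ \mathsf{then}\ x:=1\ \mathsf{else}\ \mathsf{skip}$, with $y$ false and $O=\{x\}$. The region completes, but its summary fails at $x:=\alpha x$. Under the heap condition of (II), this problem disappears if $O$ contains only variables assigned on every path.

The theorem covers every finite number of rounds, but does not show that a fixed point is reached. Like the formalization in [1], it does not cover arrays, linearization, single-path cases, the underlying symbolic executor or the implementation. The proof has not been machine-checked.

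## 13 Case Study: The Field SSA Bug

Hussein et al. report that an earlier field transformation kept rewriting past accesses whose receivers were unresolved. For a write through a variable $y$, Lemma 6 would then need

$$
\mathsf{put}(y,f,e);\mathit{Put}(P)\ \sqsubseteq_\rho\ \mathit{Put}(P);\mathsf{put}(y,f,e).
$$

Suppose both sides complete, the location $\ell=(\rho(y),f)$ lies in $\operatorname{dom}P$, and $\rho(e)\ne\rho(P(\ell))$. The left side then restores a stale value at $\ell$, so the inequality is false. Their repair is rule 4, which makes the two sides of Lemma 6 the same.

## 14 Conclusion

In the model of [1], soundness of path merging can be proved against one store, the last store of the summary's run. Each transformation satisfies a short law for a fixed store, and SSA form is needed only when those laws are assembled. The same argument accounts for failing runs, which yields the completion criterion of Theorem 9(II).

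## Appendix: Reading the Printed Rules

Our definitions restate those of [1] with the following conventions.

1. **Misprints.** We restore the missing primes in the unary rules for renaming and substitution, and in the $\gamma$ rule for substitution. We undo the exchange of target and receiver in `rename-invoke`, and read $\nu'$ for $r'$ in `new`. In `inline-invoke`, the substitution maps formals to actual arguments, as it does in the accompanying proof.

2. **Omitted cases.** Where no rule is printed for $\mathsf{skip}$, for $\mathsf{new}$, or for inlining an unresolved call, we leave the statement unchanged. We admit references and $\bot$ as expressions, and expressions as call arguments, because the transformations produce them. These choices only add cases to the theorem.

3. **$\phi$-operands.** The printed conditional rules evaluate these in the store from before the branch, although the examples of [1] use values computed inside it. We evaluate them afterwards. For SSA code, (M) shows that every execution under the printed rules is also a run in our sense, with the same result and last store. Theorem 9(I) therefore covers both readings.

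4. **The map $\Delta_r$.** The pseudocode of [1] adds $\Delta_r$ to $\Delta_s$ after each round, whereas its definition of $TR_8$ and its proof keep $\Delta_s$ fixed. We follow the latter. The statements produced are the same. The extra entries hold in the last store of any completed run, because that run executes every top-level assignment.
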